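\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\kk}{\Bbbk}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Single-Server Private Polynomial Transformation:\\ Capacity under Joint Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies non-linear computation with access privacy from a single server. The server holds $K$ messages, and a user evaluates $L$ uniformly random polynomials of degree at most $d$ on $D<K$ of them. The $D$-subset must remain perfectly hidden. For linear demands, Heidarzadeh, Esmati, and Sprintson showed that the capacity is $L/(K-D+L)$, and they left non-linear demands as an open problem. For every $d\ge2$ and all $K,D,L$, we prove that the capacity over large prime fields is
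\[
\max\Big\{\frac LK,\ \Big(\frac{L}{K(K-D)}\Big)^{1-1/d},\ \frac1{(K-D)^d}\Big\}
\]
up to a factor depending only on $d$. We also determine it exactly at both ends of the parameter range. It equals $L/K$ when $K\ge2D-L$, and it equals $1/\binom{K-D+d}{d}$ when $D$ exceeds an explicit polynomial in $L$ and $K-D$. The middle term is attained by a new protocol that reuses one short Reed--Solomon syndrome many times. The converse bounds hold for arbitrary protocols and all message lengths.
\end{abstract}

\begin{IEEEkeywords}
Private Function Computation, Polynomial Computation, Joint Privacy, Single Server, Capacity, Jacobian Rank.
\end{IEEEkeywords}

\section{Introduction}
In this work, we study \emph{Private Polynomial Transformation with Joint Privacy (JPPT)}. A server stores $K$ messages, each listing the values of one attribute over $N$ data samples. A user selects $D$ attributes and wants $L$ polynomials of degree at most $d$ evaluated on these attributes, for every sample. The server may learn nothing about the selected set, and the download should be as small as possible. Polynomial feature maps and gradients of polynomial losses are computations of this form.

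The linear version of the problem, Private Linear Transformation (PLT), was introduced by Heidarzadeh, Esmati, and Sprintson~\cite{HES}, following work on a single linear combination~\cite{HS19,HS20}. Private information retrieval (PIR) from one server requires downloading the whole dataset~\cite{CGKS}. In contrast, it was shown in~\cite{HES} that PLT needs only $K-D+L$ coded messages. The saving is possible because the coefficients of the demand are random and need not be hidden, so they can mask the support. Related work treats individual privacy~\cite{HESind} and multiple servers~\cite{KS,EH}, again for linear demands.

The design of efficient schemes for non-linear demands, and for polynomials in particular, is the third open problem in~\cite[Sec.~VII]{HES}. The linear results do not settle it in either direction. Treating each monomial as a message and applying a PLT scheme costs more than downloading the dataset. The converse of~\cite{HES} uses only that the answer determines \emph{some} demand on every support. That condition is too weak here, since special polynomials such as $\sum_ia_ix_i^d$ cost no more than linear ones.

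Non-linear private computation has been studied for multiple servers, where the function is chosen from a public list and must be hidden entirely~\cite{SJ,RK,OLRK1,OLRK2,YLR}. With one server, that requirement forces the user to download enough to evaluate every candidate. To our knowledge, no rate above the trivial $L/K$ was known for JPPT with $d\ge2$, and no converse separated it from PLT.

\subsection{Main Contributions}
For each $d\ge2$, we characterize the large-field capacity of JPPT for all $K,D,L$, up to a factor depending only on $d$ (Theorem~\ref{thm:all}). There are three regimes. In particular, a vanishing fraction of the dataset suffices if and only if $L(K-D)^{d-1}=o(K)$. We also find the exact capacity in two ranges (Theorem~\ref{thm:exact}). In the first, which contains all cases with $D\le K/2$, nothing improves on downloading the dataset. In the second, the optimal download is $L\binom{K-D+d}{d}$ messages, however large the dataset is.

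For the converse, we reduce the problem to the Jacobian rank of a family that contains a generic demand on every support. We then count the first-order deformations of such a family. For achievability, we give two protocols. The \emph{Scaling protocol} extends the Generalized Reed--Solomon (GRS) construction of~\cite{HS19,HES} to higher degree. The \emph{Shared Syndrome protocol} lets the user compute the most expensive part of a Taylor expansion locally. It improves on both the Scaling protocol and the trivial protocol by unbounded factors.

Several ingredients have precedents. The link between Jacobian rank and entropy is due to Dvir, Gabizon, and Wigderson~\cite{DGW}. Expanding algebraically dependent polynomials around a general point was used by Kumar and Saraf~\cite{KuS}. Lemma~\ref{lem:pairs} is an instance of the linear-algebraic method for set-pair inequalities~\cite{Bol,Lov}. Answers made of derivatives of a polynomial appear in multi-server PIR~\cite{WY}.

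\subsection{Notation}
Random variables are in bold face, logarithms are binary, and $[n]\triangleq\{1,\dots,n\}$. We write $\tau\cup j$ for $\tau\cup\{j\}$, and $\tau\setminus j$ for $\tau\setminus\{j\}$. For a set $\sigma$ of indices, $\partial_\sigma\triangleq\prod_{i\in\sigma}\partial/\partial x_i$. The algebraic closure of $\mathbb Q$ is $\kk$, and $\kk^W$ is the subspace of $\kk^K$ of vectors supported in $W$. Constants in $O_d(\cdot)$ and $\Omega_d(\cdot)$ depend only on $d$.

\section{Problem Setup}
\subsection{Models and Assumptions}
Fix integers $1\le L\le D<K$ and $d\ge2$, and put
\[
s\triangleq K-D.
\]
Let $\mathbb W$ be the collection of $D$-subsets of $[K]$. Let $\mathcal P_n$ be the vector space of $L$-tuples of polynomials of degree at most $d$ in $n$ variables, over the field under discussion.

The server stores $X_1,\dots,X_K\in\F_q^N$, and $B\triangleq N\log q$ is the size of one message. The user holds a \emph{support} $W\in\mathbb W$ and a tuple $F\in\mathcal P_D$. The \emph{demand} is $Z\triangleq F(X_W)\in\F_q^{L\times N}$, where $F$ is applied to each of the $N$ samples. In analogy with~\cite{HES}, we assume that $\mathbf X_1,\dots,\mathbf X_K,\mathbf W,\mathbf F$ are independent and uniform. The server knows the parameters and these distributions, but not $W$ or $F$.

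\subsection{Privacy and Recoverability Conditions}
The user forms a discrete query $\mathbf Q$ from $\mathbf W$, $\mathbf F$, and private randomness, so that $(\mathbf Q,\mathbf W,\mathbf F)$ is independent of the messages. The answer $\mathbf A$ is an arbitrary function of the query and the messages. We impose the two conditions of~\cite{HES}:
\begin{itemize}
\item \emph{Joint privacy:} $\mathbf Q$ is independent of $\mathbf W$.
\item \emph{Recoverability:} $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf F)=0$.
\end{itemize}

\subsection{Problem Statement}
A \emph{JPPT protocol} is a choice of query and answer satisfying both conditions. Its \emph{rate} is $LB/H(\mathbf A)$.\footnote{The demand consists of $LB$ bits. The estimate~\eqref{eq:entropy} below, with $m=L$, shows that its entropy given $\mathbf W,\mathbf F$ is $(1-o(1))LB$ as $q\to\infty$.} Let $C_q$ be the supremum of the rates over all $N$ and all protocols over $\F_q$. Over small fields, distinct polynomials can define the same function. We therefore pass to large fields, as in~\cite{YLR}, and define the \emph{capacity} as
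\[
C\triangleq\limsup_{q\to\infty,\ q\text{ prime}}C_q .
\]
Our protocols work for every $N$ and every prime power $q\ge K$. Hence all results below also hold with $\liminf$ in place of $\limsup$.

\section{Main Results}
Theorem~\ref{thm:exact} gives exact values of the capacity, and Theorem~\ref{thm:all} covers all parameters. They are proved in Sections~\ref{sec:exact} and~\ref{sec:all}, using the tools of Section~\ref{sec:rank}.

\begin{theorem}\label{thm:exact}
Consider JPPT with $K$ messages, support size $D$, and $L$ polynomials of degree at most $d$, where $d\ge2$. Let $M\triangleq\binom{K-D+d}{d}$. Then
\[
C=\begin{cases}L/K&\text{if }K\ge2D-L,\\[2pt] 1/M&\text{if }D\ge d\,2^dL^2M^3.\end{cases}
\]
\end{theorem}

The first converse compares leading terms of gradients, and downloading the dataset matches it. The second converse is a dimension count, and the Scaling protocol matches it.

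\begin{theorem}\label{thm:all}
For every $d\ge2$ there is a constant $c_d$ such that, for all $1\le L\le D<K$, the capacity of JPPT satisfies
\[
\frac{\rho}{2+d\,2^{d-1}}\le C\le c_d\,\rho,\qquad
\rho\triangleq\max\Big\{\frac LK,\ \Big(\frac{L}{sK}\Big)^{1-1/d},\ \frac1{s^d}\Big\}.
\]
\end{theorem}

The converse is a finer dimension count, in which the three terms of $\rho$ come from three kinds of free parameters. The middle term is achieved by the Shared Syndrome protocol.

\begin{remark}
Measured in messages, the optimal download $L/C$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Range & Download & Order-optimal protocol\\ \hline
$K\le Ls^{d-1}$ & $K$ & download everything\\
$Ls^{d-1}\le K\le Ls^{d+1/(d-1)}$ & $L^{1/d}(sK)^{1-1/d}$ & Shared Syndrome\\
$K\ge Ls^{d+1/(d-1)}$ & $Ls^d$ & Scaling
\end{tabular}
\end{center}
For quadratic demands, the order is $\min\{K,\sqrt{LsK},Ls^2\}$. For example, take $d=2$, $K=10100$, $D=10000$, and $L=4$. The Scaling protocol downloads $20604$ coded messages, about twice the dataset. The Shared Syndrome protocol with block length $2000$ downloads $4103$.
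\end{remark}

\begin{remark}
For linear demands, the download is $s+L$~\cite{HES}, so privacy costs $s$ extra messages regardless of $L$. Theorem~\ref{thm:exact} shows that this fails in every higher degree. For large $D$, computing $L$ polynomials costs exactly $L$ times as much as computing one.
\end{remark}

\begin{remark}
All statements and proofs remain valid if $\mathcal P_n$ is replaced by the space of $L$-tuples of homogeneous polynomials of degree $d$.
\end{remark}

\section{JPPT Protocols and Jacobian Ranks}\label{sec:rank}
A \emph{family} $\mathcal F=(F_W)_{W\in\mathbb W}$ assigns to each support $W$ a tuple $F_W=(f_{W,1},\dots,f_{W,L})\in\mathcal P_D$ in the variables $x_W$. Its \emph{rank} is the rank of the matrix with rows $\nabla f_{W,l}$, over the field of rational functions in $x_1,\dots,x_K$.

Over $\kk$, the families of rank at most $r$ form an algebraic set $\mathcal V_r$. It is defined by integer polynomials in the coefficients of $\mathcal F$, namely the coefficients of the minors of order $r+1$. Call an irreducible set of families \emph{dominant} if, for every $W$, its image under $\mathcal F\mapsto F_W$ is Zariski dense in $\mathcal P_D$. For the rest of the paper, let
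\[
m\triangleq\min\{r:\mathcal V_r\text{ has a dominant irreducible component}\}.
\]
Clearly $1\le m\le K$. Fix a dominant component $\mathcal V$ of $\mathcal V_m$. By minimality, a general point of $\mathcal V$ has rank exactly $m$.

Besides the Nullstellensatz and the Schwartz--Zippel lemma, we use two standard facts. By B\'ezout's inequality~\cite{Ful}, $m$ equations of degree at most $d$ in $m$ unknowns have at most $d^m$ solutions at which the Jacobian determinant is nonzero. By generic smoothness~\cite[III.10.5]{Har}, a dominant morphism of irreducible varieties in characteristic zero has a surjective differential on a dense open set.

\begin{lemma}\label{lem:reduce}
The capacity satisfies $C\le L/m$.
\end{lemma}

\begin{proof}
For a family over $\F_q$, let $h(\mathcal F)$ be the entropy of $(F_W(\mathbf x_W))_{W\in\mathbb W}$, where $\mathbf x$ is uniform on $\F_q^K$.

Take any protocol. Draw a query $Q$. Then, for each $W$, draw $\mathbf F_W$ from the law of $\mathbf F$ given $(\mathbf Q,\mathbf W)=(Q,W)$. By joint privacy, this law is well defined, and
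\[
\Pr(\mathbf F_W=F)=\sum_Q\Pr(Q\mid W)\Pr(F\mid Q,W)=\Pr(F\mid W).
\]
So each $\mathbf F_W$ is uniform, although different members of the family may be dependent. By recoverability, the answer to $Q$ determines $F_W(X_W)$ for every $W$. Since the $N$ samples are independent,
\begin{equation}\label{eq:couple}
H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge N\,\mathbb E\big[h\big((\mathbf F_W)_W\big)\big].
\end{equation}

Next we show that this random family has rank at least $m$ with high probability. No component of $\mathcal V_{m-1}$ is dominant, so on each component some nonzero polynomial in the coefficients of a single $F_W$ vanishes. Regard these as polynomials on $\mathcal P_D$, multiply them and their Galois conjugates, and clear denominators. This gives a nonzero integer polynomial $\Delta$ such that $\prod_W\Delta(F_W)$ vanishes on $\mathcal V_{m-1}$. By the Nullstellensatz, a nonzero integer multiple of a power of this product lies in the ideal generated over $\mathbb Z$ by the equations of $\mathcal V_{m-1}$. Hence, for all large primes $q$, a family over $\F_q$ with $\Delta(F_W)\ne0$ for every $W$ has rank at least $m$. By the Schwartz--Zippel lemma and a union bound over $W$, our random family has this property with probability $1-O(1/q)$.

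Finally, let $\mathcal F$ have rank at least $m$. Choose a vector $g$ of $m$ of its polynomials, and a set $I$ of $m$ indices, such that $\delta\triangleq\det(\partial g/\partial x_I)$ is a nonzero polynomial. Then $\Pr(\delta(\mathbf x)=0)\le md/q$. Given $g(x)$ and $x_{[K]\setminus I}$, at most $d^m$ values of $x_I$ have $\delta(x)\neq0$. Conditioning on whether $\delta(\mathbf x)=0$ gives
\begin{equation}\label{eq:entropy}
m\log q\le H(g(\mathbf x))+H(\mathbf x_I\mid g(\mathbf x),\mathbf x_{[K]\setminus I})
\le H(g(\mathbf x))+1+m\log d+\frac{m^2d}{q}\log q.
\end{equation}
Thus $h(\mathcal F)\ge(m-o(1))\log q$. By~\eqref{eq:couple}, $H(\mathbf A)\ge(m-o(1))B$, where the error term depends neither on $N$ nor on the protocol.
\end{proof}

The next lemma turns the geometry of $\mathcal V$ into linear algebra. Part~(a) says that the demand on any one support can be perturbed freely. Part~(b) gives the constraints that a perturbation must satisfy to keep the rank at $m$. In the statement, $\sigma,\tau,T$ are subsets of $[K]$ with $|\tau|=d-1$ and $|T|=d$.

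\begin{lemma}\label{lem:linear}
There exist a finite-dimensional $\kk$-vector space $\Theta$, linear maps $\varphi_{W,T}:\Theta\to\kk^L$ and $\gamma_\sigma:\Theta\to\kk^m$, matrices $\lambda_W\in\kk^{L\times m}$, and vectors $y_\tau(j)\in\kk^{2^{d-1}m}$ for $j\notin\tau$, with the following properties. Put
\[
E_i\triangleq\bigcap_{W\not\ni i}\ker\lambda_W,\qquad E_\sigma\triangleq\bigcap_{i\in\sigma}E_i .
\]
\begin{itemize}
\item[(a)] For every $W$, the map $(\varphi_{W,T})_{T\subseteq W}:\Theta\to(\kk^L)^{\binom Dd}$ is onto.
\item[(b)] Suppose that $\sum_{j\notin\tau}z_jy_\tau(j)=0$. Suppose that $\theta\in\Theta$ satisfies $\gamma_{\sigma\cup j}(\theta)=0$ whenever $\sigma\subsetneq\tau$ and $z_j\ne0$. Then $\xi\triangleq\sum_jz_j\gamma_{\tau\cup j}(\theta)$ lies in $E_\tau$, and
\begin{equation}\label{eq:check}
\sum_jz_j\varphi_{W,\tau\cup j}(\theta)=\lambda_W\xi\qquad\text{for all }W\in\mathbb W.
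\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose a smooth point $\mathcal F\in\mathcal V$ of rank $m$ at which every projection $\mathcal F\mapsto F_W$ has a surjective differential. Let $\Theta$ be the tangent space at $\mathcal F$. Its elements are families $\theta=(\dot F_W)_W$.

Choose $x^0\in\kk^K$ and a vector $g$ of $m$ polynomials of $\mathcal F$ whose gradients are independent at $x^0$. Let $\dot g$ denote the corresponding entries of $\theta$. Near $(\mathcal F,x^0)$ in $\mathcal V\times\kk^K$, these $m$ gradients span all the others. By Cramer's rule, there are $L\times m$ matrices $\Lambda_W$ of regular functions on this neighborhood with $\partial_jF_W=\Lambda_W\partial_jg$ for all $j$. Differentiating in the direction $\theta$ gives
\begin{equation}\label{eq:tangent}
\partial_j\dot F_W=\dot\Lambda_W\,\partial_jg+\Lambda_W\,\partial_j\dot g,
\end{equation}
an identity between functions of $x$ near $x^0$. Define
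\[
\varphi_{W,T}(\theta)\triangleq\partial_T\dot F_W,\quad
\gamma_\sigma(\theta)\triangleq\partial_\sigma\dot g(x^0),\quad
\lambda_W\triangleq\Lambda_W(\mathcal F,x^0),\quad
y_\tau(j)\triangleq\big(\partial_{\sigma\cup j}\,g(x^0)\big)_{\sigma\subseteq\tau}.
\]
Here $\partial_T\dot F_W$ is the coefficient of $\prod_{i\in T}x_i$ in $\dot F_W$. As $\theta$ ranges over $\Theta$, the tuple $\dot F_W$ ranges over all of $\mathcal P_D$. This proves~(a).

For~(b), apply $\partial_\tau$ to~\eqref{eq:tangent}, evaluate at $x^0$, multiply by $z_j$, and sum over $j$. Expand both products by the Leibniz rule. All terms of the first product cancel, because $\sum_jz_jy_\tau(j)=0$. By the assumption on $\theta$, only the term $\lambda_W\xi$ of the second product survives. This proves~\eqref{eq:check}. If $i\in\tau$ and $i\notin W$, then $\dot F_W$ does not involve $x_i$, so the left side of~\eqref{eq:check} is zero. Hence $\xi\in E_i$ for each $i\in\tau$.
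\end{proof}

For $S\subseteq[K]$, let $E^S\triangleq\sum_{i\in S}E_i$. By definition,
\begin{equation}\label{eq:kill}
\lambda_WE^S=0\qquad\text{whenever }W\cap S=\emptyset.
\end{equation}
For $e\ge1$ and $k+e\le K$, let $a_e(k)$ be the average of $\dim\big((E_\sigma+E^S)/E^S\big)$ over all pairs of disjoint sets with $|\sigma|=e$ and $|S|=k$.

\begin{lemma}\label{lem:pairs}
We have $a_e(k)\le m/\binom{k+e}{e}$.
\end{lemma}

\begin{proof}
Fix a set $U$ of size $k+e$. For each $e$-subset $\sigma\subseteq U$, choose vectors in $E_\sigma$ that form a basis of $(E_\sigma+E^{U\setminus\sigma})/E^{U\setminus\sigma}$. Every other $e$-subset $\sigma'\subseteq U$ meets $U\setminus\sigma$, so $E_{\sigma'}\subseteq E^{U\setminus\sigma}$. Take a linear relation among all the chosen vectors. Reducing it modulo $E^{U\setminus\sigma}$ shows that the coefficients belonging to $\sigma$ vanish. The chosen vectors are therefore independent in $\kk^m$, and there are at most $m$ of them. Averaging over $U$ gives the claim.
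\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
\subsection{Converse Proof}
By Lemma~\ref{lem:reduce}, it suffices to bound $m$ from below. The condition $K\ge2D-L$ is equivalent to $2s+L\ge K$, so the next lemma covers the first case.

\begin{lemma}\label{lem:greedy}
We have $m\ge\min\{K,2s+L\}$.
\end{lemma}

\begin{proof}
If $D=1$, a general point of $\mathcal V$ contains a nonconstant polynomial in each single variable, so $m=K$. Assume $D\ge2$. For $k\in W$, let $u_{W,k,l}\in\kk^W$ be the coefficient of $x_k^{d-1}$ in $\nabla f_{W,l}$. Consider the following conditions:
\begin{itemize}
\item[(i)] $u_{W,k,1}$ has support exactly $W$;
\item[(ii)] the vectors $u_{W,k,1}$, $k\in W$, span $\kk^W$;
\item[(iii)] the vectors $u_{W,k,l}$, $l\in[L]$, are independent.
\end{itemize}
For fixed $W$ and $k$, each is an open condition on $F_W$. Each is nonempty, as shown respectively by $(\sum_{i\in W}x_i)^d$, by $\sum_{i\in W}x_i^d$, and by $x_k^{d-1}x_j$ for $L$ different $j\in W$. Since $\mathcal V$ is irreducible and dominant, some $\mathcal F\in\mathcal V$ satisfies all of them, for all $W$ and $k$.

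Let $k_1=1$, and let $P_1$ be the span of all $u_{W,1,l}$ with $1\in W$. Fix $W_0\ni1$. It supplies $L$ independent vectors in $\kk^{W_0}$. For each $j\notin W_0$, a support $W\subseteq W_0\cup j$ containing $1$ and $j$ supplies a vector that is nonzero at $j$. So $\dim P_1\ge L+s$, as in the linear converse of~\cite{HES}. We also have
\begin{equation}\label{eq:span}
P_1+\kk^{W'}=\kk^K\qquad\text{for every support }W'\not\ni1.
\end{equation}
Indeed, by~(i), a support inside $W'\cup1$ that contains $1$ puts the first unit vector in this sum. For $j\notin W'\cup1$, a support inside $W'\cup\{1,j\}$ that contains $1$ and $j$ then does the same for the $j$th unit vector.

For $i=2,\dots,s+1$, as long as $P_{i-1}\ne\kk^K$, choose a support $W$ that avoids $k_1,\dots,k_{i-1}$. By~\eqref{eq:span}, $\kk^W\not\subseteq P_{i-1}$. By~(ii), some $k_i\in W$ has $u_{W,k_i,1}\notin P_{i-1}$. Adjoin this vector to obtain $P_i$. The final space has dimension at least $\min\{K,2s+L\}$.

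Order $[K]$ starting with $k_1,k_2,\dots$. In every vector $u_{W,k,l}$ used above, $k$ is the first element of $W$ in this order. Substitute $x_i=\zeta^{w_i}$, where the positive integers $w_i$ strictly decrease along the order. Then $u_{W,k,l}$ is the leading coefficient of $\nabla f_{W,l}$ as a polynomial in $\zeta$. Rows with independent leading coefficients are independent. Hence $\mathcal F$ has rank at least $\min\{K,2s+L\}$.
\end{proof}

\begin{lemma}\label{lem:large}
If $D\ge d\,2^dL^2M^3$, then $m\ge LM$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pairs} gives $a_d(s)\le m/M$. By~\eqref{eq:kill}, some support $W$ therefore satisfies
\begin{equation}\label{eq:avg}
\sum_{T\subseteq W,\ |T|=d}\dim\lambda_WE_T\le\frac mM\binom Dd .
\end{equation}
For each $(d-1)$-subset $\tau\subseteq W$, choose $I_\tau\subseteq W\setminus\tau$ of size at most $2^{d-1}m$ such that the vectors $y_\tau(i)$, $i\in I_\tau$, span all $y_\tau(j)$, $j\in W\setminus\tau$. Let $\Theta'\subseteq\Theta$ be the common kernel of the following maps:
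\begin{itemize}
\item $\gamma_\sigma$, for all $\sigma\subseteq W$ with $1\le|\sigma|<d$;
\item $\gamma_{\tau\cup i}$ and $\varphi_{W,\tau\cup i}$, for all $\tau$ as above and all $i\in I_\tau$.
\end{itemize}
Lemma~\ref{lem:greedy} gives $m\ge L+1$, so
\[
\codim\Theta'\le2^{d-1}m(1+m+L)\binom D{d-1}\le2^dm^2\binom D{d-1}.
\]

Let $\theta\in\Theta'$, let $T\subseteq W$ have size $d$, and write $T=\tau\cup j$. We claim that $\gamma_T(\theta)\in E_\tau$ and $\varphi_{W,T}(\theta)=\lambda_W\gamma_T(\theta)$. If $j\in I_\tau$, both vectors are zero. Otherwise, apply Lemma~\ref{lem:linear}(b) to a relation expressing $y_\tau(j)$ in terms of $I_\tau$.

The claim holds for each choice of $j\in T$. Since $d\ge2$, the sets $T\setminus j$ cover $T$, so $\gamma_T(\theta)\in E_T$. Thus $\varphi_{W,T}(\Theta')\subseteq\lambda_WE_T$. Lemma~\ref{lem:linear}(a) and~\eqref{eq:avg} now give
\[
L\binom Dd\le\frac mM\binom Dd+2^dm^2\binom D{d-1},
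\qquad\text{that is,}\qquad
LM-m\le\frac{d\,2^dMm^2}{D-d+1}.
\]
If $m\le LM-1$, this forces $D\le d-1+d\,2^dM(LM-1)^2<d\,2^dL^2M^3$, contrary to the hypothesis.
\end{proof}

\subsection{Achievability Scheme}
Downloading the dataset has rate $L/K$. The \emph{Scaling protocol} below has rate at least $1/M$. An example is given in the appendix.

Let $q\ge K$, and fix distinct public points $\omega_1,\dots,\omega_K\in\F_q$. As in~\cite{HS19,HES}, encode the support by the polynomial
\begin{equation}\label{eq:p}
p(\zeta)\triangleq\prod_{i\notin W}(\zeta-\omega_i).
\end{equation}
It is monic of degree $s$, and $p(\omega_i)\ne0$ exactly when $i\in W$. We describe the answer for one sample $x\in\F_q^K$. The same query is used for all $N$ samples.

\textbf{Step 1:} The user sends a tuple $G\in\mathcal P_K$, chosen uniformly among those that satisfy the polynomial identity
\[
G\big(p(\omega_1)x_1,\dots,p(\omega_K)x_K\big)=F(x_W).
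\]

\textbf{Step 2:} The server takes indeterminates $r=(r_0,\dots,r_{s-1})$ and sets $p_r(\zeta)\triangleq\zeta^s+\sum_hr_h\zeta^h$. It returns all coefficients of
\[
\Phi(r)\triangleq G\big(p_r(\omega_1)x_1,\dots,p_r(\omega_K)x_K\big),
\]
viewed as a tuple of polynomials in $r$.

\textbf{Step 3:} The user evaluates $\Phi$ at the coefficients of $p$.

\begin{lemma}\label{lem:scaling}
The Scaling protocol is a JPPT protocol with rate at least $1/\binom{s+d}d$.
\end{lemma}

\begin{proof}
For fixed $W$, the substitution in Step~1 is a linear map from $\mathcal P_K$ onto the space of tuples in $x_W$. A uniform preimage of the uniform tuple $\mathbf F$ is uniform on $\mathcal P_K$. The query thus has the same law for every $W$, which proves joint privacy. Recoverability follows from the identity in Step~1. Finally, $\Phi$ consists of $L$ polynomials of degree at most $d$ in $s$ variables, so $H(\mathbf A)\le L\binom{s+d}dB$.
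\end{proof}

Lemmas~\ref{lem:reduce} and~\ref{lem:greedy}--\ref{lem:scaling} prove Theorem~\ref{thm:exact}.

\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}
\subsection{Converse Proof}
The proof of Lemma~\ref{lem:large} gives up about $m^2D^{d-1}$ dimensions, which is too many when $m$ is much larger than $\sqrt{LD}$. To reduce this loss, we work in a suitable quotient of $\kk^m$ and use common spanning sets for all $\tau$.

\begin{lemma}\label{lem:main}
We have $m=\Omega_d\big(\min\{D,\ L^{1/d}(sD)^{1-1/d},\ Ls^d\}\big)$.
\end{lemma}

\begin{proof}
Put
\[
n\triangleq\lfloor D/d\rfloor,\qquad t\triangleq d\,4^dm,\qquad
\alpha\triangleq(d-1)!\,(2/s)^{d-1}m,\qquad\beta\triangleq8d\alpha .
\]
If $2t>n$, then $2t>D/d$, and so $m=\Omega_d(D)$. Assume from now on that $t\le n/2$. In particular, $n\ge D/(2d)$.

\medskip\noindent\emph{Part 1: A quotient in which intersections are small.}
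For $\lfloor s/2\rfloor\le k\le s$, Lemma~\ref{lem:pairs} gives $0\le a_{d-1}(k)\le\alpha$. By telescoping, some $k$ with $\lfloor s/2\rfloor\le k<s$ satisfies $a_{d-1}(k)-a_{d-1}(k+1)\le2\alpha/s$.

Let $S,\tau,\{j\}$ be uniformly random disjoint sets of sizes $k,d-1,1$. Let a bar denote the image in $\kk^m/E^S$. Reducing further modulo $\bar E_j$ lowers the dimension of $\bar E_\tau$ by exactly $\dim(\bar E_\tau\cap\bar E_j)$. Therefore
\[
\mathbb E\dim\bar E_\tau\le\alpha,\qquad
\mathbb E\dim(\bar E_\tau\cap\bar E_j)=a_{d-1}(k)-a_{d-1}(k+1)\le2\alpha/s.
\]

Now choose uniformly random disjoint sets $S,W_1,\dots,W_d$ of sizes $k,n,\dots,n$. A \emph{cell} is a set $T=\{T_1,\dots,T_d\}$ with $T_h\in W_h$ for each $h$. Call it \emph{good} if
\begin{equation}\label{eq:good}
\dim\bar E_{T\setminus j}\le\beta\quad\text{and}\quad
\dim(\bar E_{T\setminus j}\cap\bar E_j)\le2\beta/s\qquad\text{for all }j\in T.
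\end{equation}
By Markov's inequality, each of these $2d$ conditions fails for a random cell with probability at most $1/(8d)$. Fix a choice of the sets for which at least $3n^d/4$ cells are good. Since $k\le s$, we can also fix a support $W\supseteq W_1\cup\dots\cup W_d$ that is disjoint from $S$.

\medskip\noindent\emph{Part 2: A triangular system of checks.}
Choose independent uniform $t$-subsets $I_h\subseteq W_h$. We define a set $\mathcal G_J$ of cells for each $J\subseteq[d]$, by induction on $|J|$. Let $\mathcal G_\emptyset$ be the set of good cells. For $J\ne\emptyset$, put $T\in\mathcal G_J$ if, for every $h\in J$, we have $T\in\mathcal G_{J\setminus h}$ and
\begin{equation}\label{eq:spanned}
y_\tau(T_h)\in\operatorname{span}\{y_\tau(i):i\in I_h,\ \tau\cup i\in\mathcal G_{J\setminus h}\},
\qquad\text{where }\tau=T\setminus T_h .
\end{equation}
The set $\mathcal G_J$ shrinks as $J$ grows, and it depends only on the sets $I_h$ with $h\in J$.

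Fix $J$ and $h\in J$, and condition on all the sets $I_{h'}$ with $h'\neq h$. This fixes $\mathcal G_{J\setminus h}$. Fix $\tau$ with one element in each $W_{h'}$, $h'\ne h$. For $i\in W_h$, let $v_i=y_\tau(i)$ if $\tau\cup i\in\mathcal G_{J\setminus h}$, and let $v_i=0$ otherwise. Among any $t+1$ of these vectors, at most $2^{d-1}m$ lie outside the span of the other $t$. By symmetry, the expected number of $i\in W_h$ with $v_i\notin\operatorname{span}\{v_{i'}:i'\in I_h\}$ is at most $n\,2^{d-1}m/(t+1)$.

There are $n^{d-1}$ choices of $\tau$ and $d\,2^{d-1}$ pairs $(J,h)$. If a good cell lies outside $\mathcal G_{[d]}$, take a minimal $J$ such that it lies outside $\mathcal G_J$. The cell is then counted above for this $J$ and some $h\in J$. Hence
\[
\mathbb E\,|\mathcal G_\emptyset\setminus\mathcal G_{[d]}|\le d\,4^{d-1}mn^d/t=n^d/4 .
\]
Fix the sets $I_h$ so that $|\mathcal G_{[d]}|\ge n^d/2$.

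Let $J(T)\triangleq\{h:T_h\notin I_h\}$, and call $|J(T)|$ the \emph{level} of $T$. At most $t^d$ cells have level $0$, and at most $dt^{d-1}n$ have level $1$. Define
\[
\mathcal G\triangleq\{T:T\in\mathcal G_{J(T)}\}\supseteq\mathcal G_{[d]} .
\]
Let $T\in\mathcal G$ and $h\in J(T)$, and consider~\eqref{eq:spanned} with $J=J(T)$. Each cell $\tau\cup i$ appearing there has $J(\tau\cup i)=J(T)\setminus h$, so it belongs to $\mathcal G$. Thus~\eqref{eq:spanned} gives a linear relation among the vectors $y_\tau(\cdot)$, whose coefficients we record as a vector $z^{T,h}\in\kk^{\mathcal G}$. We call this vector a \emph{check}. It has entry $1$ at $T$, and its other nonzero entries are at cells $\tau\cup i$ of lower level.

Let $\Theta_0\subseteq\Theta$ be the common kernel of the maps $\gamma_\sigma$, where $\sigma$ runs over the nonempty proper subsets of cells. Then $\codim\Theta_0\le2^dmn^{d-1}$. For $z\in\kk^{\mathcal G}$, define
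\[
\psi_z:\Theta_0\to\kk^m/E^S,\qquad\psi_z(\theta)\triangleq\sum_{T\in\mathcal G}z_T\gamma_T(\theta)\bmod E^S .
\]
By Lemma~\ref{lem:linear}(b), the image of $\psi_z$ lies in $\bar E_{T\setminus T_h}$ when $z=z^{T,h}$. By~\eqref{eq:kill}, $\lambda_W$ is well defined on $\kk^m/E^S$. So~\eqref{eq:check} gives
\begin{equation}\label{eq:transfer}
\sum_{T\in\mathcal G}z_T\varphi_{W,T}(\theta)=\lambda_W\psi_z(\theta)
\end{equation}
for all $\theta\in\Theta_0$ and all $z$ in the span of the checks.

\medskip\noindent\emph{Part 3: Counting dimensions.}
Process the cells of $\mathcal G$ in order of nondecreasing level. We maintain a space $\mathcal H$ spanned by checks and supported on the processed cells, starting from $\mathcal H=0$. With it we maintain
\[
\Theta'\triangleq\{\theta\in\Theta_0:\psi_z(\theta)=0\text{ for all }z\in\mathcal H\}.
\]
The \emph{defect} is the number of processed cells minus $\dim\mathcal H$. It is never negative. The \emph{cost} of a step is the amount by which it lowers $\dim\Theta'$. We treat a cell $T$ according to its level.
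\begin{itemize}
\item \emph{Level $0$.} Add nothing. The cost is zero, and the defect rises by one.
\item \emph{Level $1$.} Add the check of $T$. By~\eqref{eq:good}, the cost is at most $\beta$. The defect is unchanged.
\item \emph{Level at least $2$.} Add two checks $z=z^{T,h}$ and $z'=z^{T,h'}$ with $h\ne h'$. Their difference is supported on earlier cells. There are two cases.

If $z-z'$ already lies in $\mathcal H$, then $\psi_z=\psi_{z'}$ on the current $\Theta'$. This common map takes values in
\[
\bar E_{T\setminus T_h}\cap\bar E_{T\setminus T_{h'}}\subseteq\bar E_{T\setminus T_h}\cap\bar E_{T_h}.
\]
By~\eqref{eq:good}, the cost is at most $2\beta/s$. The defect is unchanged.

Otherwise, $\dim\mathcal H$ rises by two. The cost is at most $2\beta$, and the defect falls by one.
\end{itemize}
The defect rises at most $t^d$ times, so the last case occurs at most $t^d$ times. At the end, the codimension of $\Theta'$ in $\Theta$ satisfies
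\begin{equation}\label{eq:upper}
\codim\Theta'\le2^dmn^{d-1}+\beta\big(dt^{d-1}n+2t^d\big)+2\beta n^d/s .
\end{equation}
Moreover, $\dim\mathcal H\ge|\mathcal G|-t^d\ge n^d/4$.

The left side of~\eqref{eq:transfer} defines a linear map $\Theta\to\operatorname{Hom}(\mathcal H,\kk^L)$. This map is onto by Lemma~\ref{lem:linear}(a), and it vanishes on $\Theta'$ by~\eqref{eq:transfer}. Hence $\codim\Theta'\ge L\dim\mathcal H\ge Ln^d/4$. Compare this with~\eqref{eq:upper} and divide by $n^d$. Since $2t\le n$, we have $2^dm/n\le1/16$, and we obtain
\[
\frac L8\le(d+1)\beta\Big(\frac tn\Big)^{d-1}+\frac{2\beta}s
=O_d\Big(\frac{m^d}{(sD)^{d-1}}+\frac m{s^d}\Big).
\]
Therefore $m^d=\Omega_d(L(sD)^{d-1})$ or $m=\Omega_d(Ls^d)$.
\end{proof}

If $D\ge K/2$, Lemmas~\ref{lem:reduce} and~\ref{lem:main} give $C=O_d(\rho)$. If $D<K/2$, Theorem~\ref{thm:exact} gives $C=L/K\le\rho$. This proves the upper bound in Theorem~\ref{thm:all}.

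\subsection{Achievability Scheme}
We now present the \emph{Shared Syndrome protocol}. An example is given in the appendix.

The protocol writes the demand as $G(\nu-u)$. The vector $\nu$ is a fixed linear function of the data. The correction $u$ cancels the attributes outside $W$, and it is a secret combination of $R$ vectors known to the server. A full expansion in the $R$ secret coefficients has about $R^d$ terms. We build all $R$ vectors from one short syndrome, which the user downloads. The user can then compute the terms of degree $d$ locally, and only about $R^{d-1}$ terms must be sent.

Let $q\ge K$, and let $\omega_i$ and $p$ be as in~\eqref{eq:p}. Fix a public block length $\ell\in[D]$, and put $R\triangleq s\lceil D/\ell\rceil$. For a sample $x$, define
\[
\mu_k\triangleq\sum_{i=1}^K\omega_i^kx_i\qquad(0\le k<K),
\]
with the convention $0^0=1$. Write each $k\in\{0,\dots,D-1\}$ as $k=b\ell+j$, where $0\le j<\ell$ and $0\le b<\lceil D/\ell\rceil$.

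\textbf{Step 1:} For each $b$, the user computes the remainder
\[
\sum_{h=0}^{s-1}r^*_{b,h}\zeta^h\triangleq\zeta^{s+b\ell}\bmod p(\zeta).
\]
These $R$ coefficients define $D$ linear forms
\begin{equation}\label{eq:forms}
\tilde x_k\triangleq\mu_{s+k}-\sum_{h=0}^{s-1}r^*_{b,h}\,\mu_{j+h}\qquad(k=b\ell+j).
\end{equation}
We show below that $\tilde x=U_Wx_W$ for an invertible $D\times D$ matrix $U_W$. The user sends $G\triangleq F\circ U_W^{-1}\in\mathcal P_D$.

\textbf{Step 2:} The server takes $R$ indeterminates $r=(r_{b,h})$. It forms the vectors $\nu$ and $u(r)$ with entries
\[
\nu_k\triangleq\mu_{s+k},\qquad u_k(r)\triangleq\sum_{h=0}^{s-1}r_{b,h}\,\mu_{j+h}.
\]
It returns the syndrome $(\mu_0,\dots,\mu_{\ell+s-2})$. It also returns the coefficients of all monomials in $r$ of degree at most $d-1$ in $\Phi(r)\triangleq G(\nu-u(r))$.

\textbf{Step 3:} Let $G_d$ be the homogeneous part of $G$ of degree $d$. The user computes $u(r^*)$ from the syndrome, evaluates the received part of $\Phi$ at $r^*$, and adds $G_d(-u(r^*))$.

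\begin{lemma}\label{lem:syndrome}
The Shared Syndrome protocol is a JPPT protocol. The number of symbols it downloads per sample is
\begin{equation}\label{eq:cost}
\ell+s-1+L\binom{s\lceil D/\ell\rceil+d-1}{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:forms}, $\tilde x_k=\sum_i\chi_k(\omega_i)x_i$, where
\[
\chi_k(\zeta)\triangleq\zeta^j\Big(\zeta^{s+b\ell}-\sum_hr^*_{b,h}\zeta^h\Big).
\]
This polynomial is monic of degree $s+k$ and is divisible by $p$. So $\tilde x_k$ involves only $x_W$. The quotients $\chi_k/p$ have degrees $0,\dots,D-1$, and hence form a basis of the polynomials of degree less than $D$. Their values at the $D$ points $\omega_i$, $i\in W$, therefore form an invertible matrix. Scaling its columns by the nonzero values $p(\omega_i)$ gives $U_W$, which is thus invertible.

For each $W$, the map $F\mapsto F\circ U_W^{-1}$ is a bijection of $\mathcal P_D$. The query is therefore uniform for every $W$, which proves joint privacy.

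Since $u(r)$ is linear in $r$, the part of $\Phi$ of degree $d$ is $G_d(-u(r))$. The vector $u(r)$ involves only $\mu_0,\dots,\mu_{\ell+s-2}$. Hence Step~3 can be carried out, and it yields $\Phi(r^*)=G(\tilde x)=F(x_W)$. This proves recoverability. There are $\binom{R+d-1}{d-1}$ monomials of degree at most $d-1$ in $R$ variables, which gives~\eqref{eq:cost}.
\end{proof}

\begin{remark}
The protocol is also valid for $d=1$. With $\ell=1$, the download~\eqref{eq:cost} is then $s+L$, the optimal value found in~\cite{HES}.
\end{remark}

It remains to achieve each term of $\rho$ within the factor $2+d\,2^{d-1}$. We use the inequality $\binom{a+e}{e}\le(e+1)a^e$, valid for $a\ge1$. The first term is achieved by downloading the dataset. The third is achieved within the factor $d+1$ by Lemma~\ref{lem:scaling}.

For the middle term, suppose first that $Ls^{d-1}>D$. Then $2Ls^{d-1}\ge D+s=K$, and so
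\[
\Big(\frac L{sK}\Big)^{1-1/d}=\frac LK\Big(\frac K{Ls^{d-1}}\Big)^{1/d}\le\frac{2L}K .
\]
In this case, downloading the dataset suffices.

Suppose instead that $Ls^{d-1}\le D$. Then $\Gamma\triangleq L^{1/d}(sD)^{1-1/d}$ satisfies $s\le\Gamma\le D$. Take $\ell=\lceil\Gamma\rceil$, so that $R\le2sD/\Gamma$. The download~\eqref{eq:cost} is at most
\[
2\Gamma+dLR^{d-1}\le(2+d\,2^{d-1})\,\Gamma .
\]
Since $L/\Gamma\ge(L/(sK))^{1-1/d}$, the proof of Theorem~\ref{thm:all} is complete.

\section{Conclusion and Future Work}
We determined the cost of hiding the inputs of a random polynomial computation from a single server over large prime fields. The answer is tight for all parameters up to a factor depending on the degree, and it is exact in two ranges. The savings known for linear demands extend to every degree, but they exceed a constant factor only when $L(K-D)^{d-1}$ is small compared with $K$.

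The following questions remain open.
\begin{enumerate}
\item Between the two ranges of Theorem~\ref{thm:exact}, we have found the order of the capacity but not its exact value. In particular, it would be useful to know exactly when $C=L/K$.
\item Our converse uses generic smoothness, so it applies only to fields of large characteristic. We do not know whether better protocols exist in small characteristic or over a fixed small field.
\item Structured demands, such as sums of univariate polynomials, can be much cheaper than uniform ones. The capacity for other distributions of the demand is open, as are the versions with individual privacy or several servers.
\end{enumerate}

\appendix[Examples of the Two Protocols]
Take $q=11$, $K=10$, $D=9$, $L=1$, $d=2$, and $\omega_i=i$. Let $W=[10]\setminus2$, so that $s=1$ and $p(\zeta)=\zeta-2$.

\subsection{An Example of the Scaling Protocol}
The user replaces each $x_i$ in $F$ by $x_i/(i-2)$ and adds $x_2$ times a uniformly random affine form in $x_1,\dots,x_{10}$. The result is the query $G$. The server expands
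\[
G\big((1+r)x_1,\dots,(10+r)x_{10}\big)=Y_0+rY_1+r^2Y_2
\]
and returns $Y_0,Y_1,Y_2$. The user sets $r=-2$ and obtains $F(x_W)=Y_0-2Y_1+4Y_2$. Three symbols are downloaded per sample.

\subsection{An Example of the Shared Syndrome Protocol}
Let $\ell=3$. The remainders of $\zeta,\zeta^4,\zeta^7$ modulo $p$ are $2,5,7$. For $b=0,1,2$, let $v_b\in\F_{11}^9$ contain $(\mu_0,\mu_1,\mu_2)$ in block $b$ and zeros elsewhere. With $\nu=(\mu_1,\dots,\mu_9)$, the vector
\[
\tilde x=\nu-2v_0-5v_1-7v_2
\]
is an invertible linear function of $x_W$. The user sends the quadratic $G$ with $G(\tilde x)=F(x_W)$. The server returns $\mu_0,\mu_1,\mu_2$, the value $G(\nu)$, and the three values $Y_b=\nabla G(\nu)\cdot v_b$. The user computes
\[
F(x_W)=G(\nu)-2Y_0-5Y_1-7Y_2+G_2(2v_0+5v_1+7v_2).
\]
Seven symbols are downloaded per sample. The Scaling protocol is cheaper here because $s=1$. The Shared Syndrome protocol gains its advantage at larger $s$, as in Remark~1.

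\end{document}
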